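\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[Parameter estimation under an arbitrary Gaussian noise]{Parameter estimation for a damped nonlinear equation driven by an arbitrary known Gaussian noise}
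\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate $\theta$ from one continuously observed path of $\dif X_t=(a(X_t)-\theta v(X_t))\dif t+\dif G_t$ in $\R^d$. Here $a,v$ are $C^1$ vector fields and $G$ is any continuous centered Gaussian process whose covariance is known. We first show that the path space splits into two parts. On one the log-likelihood is quadratic in $\theta$, and on the other the path determines $\theta$. We then bound the Fisher information from below in terms of the contraction of phase-space volume, with a sharp constant that does not depend on the noise. Suppose that $\theta>0$, $\dv a=0$, $\dv v\ge\kappa>0$, and that the solution grows subexponentially. Then, for Lebesgue almost every initial point, the maximum likelihood estimator is strongly consistent and its error at time $T$ has asymptotically sub-Gaussian tails with variance parameter $2\theta/(\kappa T)$. The classical Ornstein-Uhlenbeck process attains this value. Neither stationarity nor ergodicity is assumed. For a bounded initial density we also obtain finite-time deviation inequalities and, under a moment condition, a Berry-Ess\'een bound of order $T^{-1/2}$ after averaging over $\theta$. Finally, we estimate the volume contraction when the drift has several unknown coefficients, provided that the initial point has a density and the corresponding drift terms lie in the Cameron-Martin space.
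\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the estimation of the real parameter $\theta$ in the stochastic differential equation
\begin{equation}\label{sde}
\dif X_t=b_\theta(X_t)\dif t+\dif G_t,\qquad b_\theta=a-\theta v,\qquad t\in[0,T].
\end{equation}
Throughout, $a,v:\R^d\to\R^d$ are of class $C^1$, and $(G_t)_{t\ge0}$ is a continuous centered Gaussian process in $\R^d$ with $G_0=0$. The initial point $X_0$, random or not, is independent of $G$. The statistician knows $a$, $v$ and the law of $(X_0,G)$, and observes a single path $(X_t)_{t\le T}$.

The Ornstein-Uhlenbeck process corresponds to $d=1$, $a=0$, $v(x)=x$. If $\theta>0$ and $G$ is a Brownian motion, the maximum likelihood estimator (MLE) has asymptotic variance $2\theta/T$ (see \cite{Ku,LS}). The same variance was found for fractional Brownian motion \cite{KL,BK,BCS} and for mixed fractional Brownian motion \cite{CK}, each time by an analysis specific to the noise. Chen and Zhou \cite{CZ} gave up self-similarity and stationarity of the increments. They assume that the covariance $R$ satisfies
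\begin{equation}\label{cz}
\Big|\frac{\partial^2R}{\partial t\partial s}(t,s)-C_\beta|t-s|^{2\beta-2}\Big|\le C_\beta'(ts)^{\beta-1},\qquad \beta\in(\tfrac12,1).
\end{equation}
Their least squares and moment estimators are strongly consistent, and converge at rate $\sqrt T$ when $\beta<\frac34$.

For a nonlinear drift the closest results concern fractional Brownian motion. Tudor and Viens \cite{TV} studied the strong consistency of the MLE in dimension one. Liu, Nualart and Tindel \cite{LNT} proved local asymptotic normality at rate $\sqrt T$ for $H>\frac12$ and a strictly contractive Lipschitz drift. Other estimators are treated in \cite{HNZ,PTV}, and \cite{ABP} is a recent survey. These works use the Volterra kernel of the noise or the ergodicity of the solution.

We show that the rate $\sqrt T$ requires neither, and that no structural condition such as \eqref{cz} is needed when the covariance is known. The rate follows from the fact that damping contracts volume.

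Since $a$ and $v$ may grow arbitrarily fast, solutions may explode. For a Borel subset $S$ of $\cC=C([0,T];\R^d)$, let $P_\theta(S)=P^T_\theta(S)$ be the probability that the solution exists on $[0,T]$ and belongs to $S$. Let $|\cdot|_{\cH_T}$ be the Cameron-Martin norm of $G$ on $[0,T]$, equal to $\infty$ outside the Cameron-Martin space $\cH_T$. We use the path functionals
\begin{equation}\label{QD}
Q_T=\Big|\int_0^\cdot v(X_t)\dif t\Big|_{\cH_T}^2,\qquad D_T=\int_0^T\dv v(X_t)\dif t,\qquad \Lambda_T=-\int_0^T\dv b_\theta(X_t)\dif t .
\end{equation}
The flow multiplies volumes along the path by $e^{-\Lambda_T}$. If $X_0$ has a density $\rho_0$ and $\rho$ is any probability density on $\R^d$, we also put
\begin{equation}\label{Sigma}
\Sigma_T=\Lambda_T+\log\rho_0(X_0)-\log\rho(X_T).
\end{equation}
The first theorem constructs the estimator. It needs no further assumption.

\begin{thm}\label{thm lik}
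For each $T>0$ there is a Borel function $\hat\theta_T:\cC\to\R$ such that the following holds for all $\theta,\vartheta\in\R$.
\begin{enumerate}
\item[(i)] On $\{Q_T<\infty\}$ the measures $P_\theta$ and $P_\vartheta$ are equivalent, and
\begin{equation}\label{lik}
\frac{\dif P_\vartheta}{\dif P_\theta}=\exp\Big(\frac{Q_T}2\big[(\theta-\hat\theta_T)^2-(\vartheta-\hat\theta_T)^2\big]\Big).
\end{equation}
\item[(ii)] On $\{Q_T=\infty\}$ we have $\hat\theta_T=\theta$, $P_\theta$-almost everywhere.
\end{enumerate}
\end{thm}

We call $\hat\theta_T$ the MLE. By \eqref{lik}, $Q_T$ is the observed information and $\E_\theta Q_T$ is the Fisher information. The next theorem bounds the latter by quantities in which the covariance does not appear explicitly.

\begin{thm}\label{thm info}
Suppose that $X_0$ has a density, that the solution exists on $[0,T]$ almost surely, and that $Q_T$, $D_T$, $\Sigma_T$ are integrable. Then
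\begin{equation}\label{tur}
(\E_\theta D_T)^2\le 2\,\E_\theta\Sigma_T\;\E_\theta Q_T .
\end{equation}
\end{thm}

If $\dv a=0$, $\theta>0$, $\E_\theta D_T>0$ and the two logarithms in \eqref{Sigma} are neglected, this reads $\E_\theta Q_T\ge\E_\theta D_T/(2\theta)$. Our main result is an almost sure form of this bound, together with its consequences for the MLE.

\begin{hyp}\label{hyp}
We have $\dv a=0$ and $\theta>0$. There is a constant $\kappa>0$ such that, almost surely, the solution is global and
\[
\lim_{T\to\infty}\frac{\log(1+|X_T|)}T=0,\qquad \liminf_{T\to\infty}\frac{D_T}T\ge\kappa .
\]
\end{hyp}

The last condition is automatic when $\dv v\ge\kappa$.

\begin{thm}\label{thm main}
There is a Lebesgue null set $\cZ\subset\R^d$, depending only on $a$, $v$ and the law of $G$, with the following property. If Hypothesis~\ref{hyp} holds and $X_0\notin\cZ$ almost surely, then
\begin{gather}
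\liminf_{T\to\infty}\frac{Q_T}T\ge\frac\kappa{2\theta}\qquad a.s.,\label{Qlow}\\
\limsup_{T\to\infty,\ T\in\mathbb Q}\sqrt{\frac T{2\log\log T}}\;|\hat\theta_T-\theta|\le\sqrt{\frac{2\theta}\kappa}\qquad a.s.,\label{lil}\\
\limsup_{T\to\infty}P_\theta\Big(\pm\sqrt{\frac{\kappa T}{2\theta}}\,(\hat\theta_T-\theta)\ge z\Big)\le e^{-z^2/2},\qquad z>0.\label{subg}
\end{gather}
One can take $\cZ=\emptyset$ if
\begin{equation}\label{nd}
\sup_T|h|_{\cH_T}<\infty\quad\text{whenever $h(0)=0$ and $\dot h\in C_c^\infty((0,\infty);\R^d)$.}
\end{equation}
\end{thm}

Rational times appear in \eqref{lil} only because each $\hat\theta_T$ is defined up to a null set.

For the next statement, let $Z_T=\sqrt{Q_T}(\hat\theta_T-\theta)$ on $\{0<Q_T<\infty\}$. Elsewhere let $Z_T$ be an independent standard normal variable. We write $\Phi$ for the standard normal distribution function.

\begin{thm}\label{thm be}
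Suppose that $\dv a=0$, $\dv v\ge\kappa>0$, and that $X_0$ has a bounded density $\rho_0$. Put $V_r=\|\rho_0\|_\infty\mathrm{vol}\{|x|\le r\}$.
\begin{enumerate}
\item[(i)] For all $T,r>0$ and $c>\theta>0$,
\begin{equation}\label{ld}
P_\theta\big(\hat\theta_T\ge c,\ |X_T|\le r\big)\le V_r^{(c-\theta)^2/(4c^2)}\exp\Big(-\kappa T\,\frac{(c-\theta)^2}{4c}\Big).
\end{equation}
For $0<\theta/3\le c<\theta$ the same bound holds with $\hat\theta_T\le c$ in place of $\hat\theta_T\ge c$.
\item[(ii)] Let $\pi$ be a Lipschitz probability density on $\R$, supported in a compact interval $J\subset(0,\infty)$. Suppose that the solution is global for $\theta\in J$ and that $\sup_{\theta\in J}\E_\theta|X_T|\le e^{o(T)}$. Then there is a constant $C$ such that, for all large $T$,
\begin{equation}\label{be}
\sup_{z\in\R}\Big|\int P_\theta(Z_T\le z)\,\pi(\theta)\dif\theta-\Phi(z)\Big|\le\frac C{\sqrt T}.
\end{equation}
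\end{enumerate}
\end{thm}

The contraction can still be estimated when the rest of the drift is unknown, and even when it is not identifiable. Replace $b_\theta$ in \eqref{sde}, \eqref{QD} and \eqref{Sigma} by
\[
b_\eta=a-\sum_{j=1}^p\eta_jv_j,\qquad\eta\in\R^p,
\]
where $a,v_1,\dots,v_p$ are arbitrary $C^1$ fields.

\begin{thm}\label{thm nuis}
Let $X_0$ have a density. There is an estimator $\hat\Lambda_T$ with the following property. Let $\eta$ be such that, almost surely, the solution exists on $[0,T]$ and the $p$ paths $\int_0^\cdot v_j(X_t)\dif t$ belong to $\cH_T$. Let $\mathbf Q$ be their Gram matrix in $\cH_T$. Then for every $u>0$, with probability at least $1-2e^{-u}$,
\[
|\hat\Lambda_T-\Lambda_T|\le2\sqrt{\gamma\,\Sigma_T^+}+4\gamma,\qquad\text{where }\ \gamma=u+\tfrac12|\eta|^2+\tfrac12\log\det(I+\mathbf Q).
\]
\end{thm}

We now give examples. In the first three, $\theta>0$ and $G$ is any noise for which there are $\alpha\in(0,1]$ and $m\ge0$ with
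\begin{equation}\label{holder}
\E|G_t-G_s|^2\le C(1+t)^m|t-s|^{2\alpha},\qquad 0\le s\le t\le s+1.
\end{equation}
This covers the noises of \cite{CZ} for every $\beta$, with arbitrary dependence between the coordinates. It also covers the fractional, sub-fractional and bi-fractional Brownian motions of any index. Hypothesis~\ref{hyp} is verified for these examples after Proposition~\ref{prop growth}.

\begin{ex}\label{ex1}
Let $a=0$, and let $v$ satisfy $\langle v(x)-v(y),x-y\rangle\ge0$ and $\dv v\ge\kappa$. For instance, $v$ may be the gradient of any uniformly convex $C^2$ potential.
\end{ex}

\begin{ex}\label{ex2}
Let $a(x)=F(x,x)+f$, where $f\in\R^d$, $F$ is bilinear, $\langle F(x,x),x\rangle=0$ and $\dv a=0$. Let $v(x)=Lx$ with $L\ne0$ symmetric and nonnegative. Then $\kappa=\tr L$. This includes the Fourier-Galerkin truncations of the periodic Navier-Stokes equations, with any viscosity $\theta$ and any set of forced modes.
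\end{ex}

\begin{ex}\label{ex3}
Consider the Langevin equation in $\R^n\times\R^n$ with unknown friction,
\[
\dif q_t=p_t\dif t,\qquad \dif p_t=-\nabla U(q_t)\dif t-\theta p_t\dif t+\dif G_t .
\]
Let $U\ge0$ be of class $C^2$, with $|q|^{2k}\le C(1+U(q))$ and $|\nabla U(q)|\le C(1+|q|)^{2k-1}$ for some $k\ge1$. No convexity is required. Then $\kappa=n$, and the bound $2\theta/(nT)$ depends neither on $U$ nor on $G$.

Suppose that $U$ also has unknown linear coefficients. We still have $\Lambda_T=n\theta T$. Under its assumptions, Theorem~\ref{thm nuis} therefore estimates $\theta$ with an error $O(\sqrt{\log T/T})$ in probability, as soon as $\mathbf Q$ grows at most polynomially.
\end{ex}

\begin{ex}
Condition \eqref{nd} holds if the coordinates of $G$ are independent fractional Brownian motions. Indeed, the squared Cameron-Martin norm of $h$ for the two-sided process is a multiple of $\int|\widehat{\dot h}(\lambda)|^2|\lambda|^{2H-1}\dif\lambda$. It then holds for independent sub-fractional coordinates, which have the form $(B^H_t+B^H_{-t})/\sqrt2$. It is preserved when any independent Gaussian process is added. In these cases every initial point is allowed, including $X_0=0$.
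\end{ex}

\begin{remark}
The constants are sharp, and the main restrictions cannot simply be dropped. Let $B$ be a standard Brownian motion.
\begin{enumerate}
\item Let $G=B$, $a=0$, $\theta>0$ and $v=\nabla U$, where $U$ is a polynomial with $U(x)\ge c|x|^2-C$, $c>0$. Take the invariant density $\rho_0=\rho\propto e^{-2\theta U}$. Then $\E_\theta\Sigma_T=\theta\E_\theta D_T$, and an integration by parts gives $\E_\theta D_T=2\theta\E_\theta Q_T$. So \eqref{tur} is an equality for every $T$. For the classical Ornstein-Uhlenbeck process, \eqref{Qlow} and \eqref{lil} are equalities, and the exponent in \eqref{ld} is the exact large deviation rate found in \cite{FP}.
\item Let $d=1$, $a=0$, $v=1$, and let $G$ be a fractional Brownian motion with $H>\frac12$. Then $D_T=0$ and $Q_T=cT^{2-2H}=o(T)$.
\item Let $d=1$, $a=0$, $v(x)=x$ and $\dif G_t=e^{\lambda t}\dif B_t$. Then $e^{-\lambda t}X_t$ is a classical Ornstein-Uhlenbeck process with parameter $\theta+\lambda$. If $\lambda>0$, the growth condition fails and so does \eqref{Qlow}, since $Q_T/T\to1/(2\theta+2\lambda)$. If $\lambda=-\theta$, then $Z_T$ converges in law to $-\int_0^1B\dif B/(\int_0^1B^2\dif t)^{1/2}$, which is not normal. Thus \eqref{be} is false without the average over $\theta$.
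\end{enumerate}
Unlike the moment estimator of \cite{CZ}, our estimators use the whole covariance of $G$.
\end{remark}

The proofs compare the true equation with the one in which the sign of the damping is reversed. The reversed flow expands volume, so the reversed equation is exponentially unlikely to produce a path of moderate size, whatever the noise. Hence $P_\theta$ and $P_{-\theta}$ are far apart. Because the log-likelihood is exactly quadratic, this bounds its curvature $Q_T$ from below.

Several ingredients come from elsewhere. Lemma~\ref{lem liou} is the change of variables behind the integral fluctuation relations of statistical mechanics \cite{Ja,ES}, and \eqref{tur} has the shape of the thermodynamic uncertainty relation for Markov processes \cite{BS}. Theorem~\ref{thm nuis} uses the method of mixtures \cite{PLS}. That averaging over the parameter restores normality in quadratic models goes back to Le Cam (see \cite{LY}).

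Theorem~\ref{thm lik} is related to the formula of Ramer and Kusuoka \cite{Ra,UZ}, which was applied to laws of solutions in \cite{DPT}. A Girsanov theorem under a local nondeterminism assumption is given in \cite{HRS}. The Ramer-Kusuoka formula requires a shift that takes values in $\cH_T$ and is differentiable there. Our shift need have neither property, so we compute determinants and traces in a different Hilbert space.

\section{Preliminary}

We fix $T$ and drop it from the notation until Section~\ref{sec cons}. The letter $C$ denotes constants that may change between occurrences. For Gaussian measures we refer to \cite{Bo}. The Cameron-Martin norm is given by
\[
|h|_{\cH}^2=\sup_\ell\big(2\ell(h)-\E\,\ell(G)^2\big),
\]
where $\ell$ runs over the finite linear combinations of coordinate evaluations in $[0,T]$. It is lower semicontinuous on $\cC$ and nondecreasing in $T$, and $\|h\|_\infty\le C|h|_\cH$. We write $\fm$ for the law of $X_0+G$ on $\cC$.

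Let $\cW$ be the space of absolutely continuous $h\in\cC$ with $h(0)=0$ and $\|h\|^2:=\int_0^T|\dot h|^2\dif t<\infty$. Let $\cN$ be the closure of $\cH\cap\cW$ in $\cW$, and let $\Pi$ be the orthogonal projection of $\cW$ onto $\cN$.

\begin{lemma}\label{lem basis}
There is an orthonormal basis $(e_i)$ of $\cN$, contained in $\cH\cap\cW$, with the following property. If $\Pi_n$ is the orthogonal projection of $\cW$ onto the span of the $e_i$ with $i\le n$, then $|\Pi_nh-h|_\cH\to0$ for all $h\in\cH\cap\cW$.
\end{lemma}

\begin{proof}
The form $|h|_\cH^2$ with domain $\cH\cap\cW$ is densely defined on $\cN$. It is closed, because $\cH$ and $\cW$ are complete and embed continuously in $\cC$. Let $\cN_j$, $j\ge0$, be the spectral subspace of the associated self-adjoint operator for the interval $[j,j+1)$. Let $(e_i)$ enumerate a union of orthonormal bases of the $\cN_j$, with $e_i\in\cN_{j(i)}$. The family may be finite or empty. For $h\in\cH\cap\cW$ the spectral theorem gives
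\[
\sum_i(j(i)+1)\langle h,e_i\rangle_\cW^2\le\|h\|^2+|h|_\cH^2,\qquad|h-\Pi_nh|_\cH^2\le\sum_{i>n}(j(i)+1)\langle h,e_i\rangle_\cW^2 .\qedhere
\]
\end{proof}

All traces, determinants and Hilbert-Schmidt norms $\|\cdot\|_2$ of operators refer to $\cW$. We use three facts from \cite{Si}.
\begin{itemize}
\item For a Hilbert-Schmidt operator $A$ with eigenvalues $\lambda_i$, the determinant $\det_2(I+A)=\prod_i(1+\lambda_i)e^{-\lambda_i}$ is continuous in $A$ for $\|\cdot\|_2$.
\item The trace of a trace class operator is the sum of its eigenvalues (Lidskii's theorem).
\item If $A$ is Hilbert-Schmidt, or trace class, then $\Pi_nA\to\Pi A$ in the corresponding norm.
\end{itemize}

For $h$ in the linear span of the $e_i$, let $I_h$ be the Paley-Wiener integral of $h$. We choose versions that depend linearly on $h$ and are Borel linear functionals on a common subspace of full $\fm$-measure. This subspace contains $\cH$ and the constant paths. The functional $I_h$ vanishes on constant paths, and $I_h(k)=\langle h,k\rangle_\cH$ for $k\in\cH$.

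\begin{lemma}\label{lem cv}
Let $w$ be a $C^1$ map from an open set $O\subset\cC$ into the range of some $\Pi_n$, and put $\delta w(\omega)=I_{w(\omega)}(\omega)-\tr w'(\omega)$. If $I+w$ is injective on a compact set $K\subset O$, then
\[
\fm\big((I+w)K\big)=\int_K|{\det}_2(I+w')|\exp\big(-\delta w-\tfrac12|w|_\cH^2\big)\dif\fm .
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega^\perp+\xi$, where $\xi$ is a standard Gaussian vector of the range of $\Pi_n$ for the norm $|\cdot|_\cH$, independent of $\omega^\perp$. The map $I+w$ leaves $\omega^\perp$ unchanged. For fixed $\omega^\perp$, apply the finite-dimensional change of variables formula to $\xi$, and use $\det(I+w')=\det_2(I+w')e^{\tr w'}$.
\end{proof}

For $x\in\cC$ put
\[
Y(x)=\int_0^\cdot v(x_t)\dif t\in\cW,\qquad\Gamma_\theta(x)=x-\int_0^\cdot b_\theta(x_t)\dif t .
\]
The map $\Gamma_\theta$ is of class $C^1$. It is injective by Gronwall's lemma, and its derivative is the identity plus a Volterra operator. So it is a diffeomorphism of $\cC$ onto an open subset of $\cC$, and
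\begin{equation}\label{PG}
P_\theta(S)=\fm(\Gamma_\theta S),\qquad\Gamma_{\theta+s}=\Gamma_\theta+sY .
\end{equation}
For $x,y\in\cC$, let $\bar Y'$ and $\bar\Gamma_\theta'$ be the averages of the derivatives $Y'$ and $\Gamma_\theta'$ over the segment from $y$ to $x$. Put $A_\theta(x,y)=\bar Y'(\bar\Gamma_\theta')^{-1}$ and $A_\theta(x)=A_\theta(x,x)$. Then
\begin{equation}\label{secant}
Y(x)-Y(y)=A_\theta(x,y)\big(\Gamma_\theta(x)-\Gamma_\theta(y)\big).
\end{equation}
Identify $\cW$ with $L^2([0,T];\R^d)$ through $h\mapsto\dot h$. Then $\bar Y'$ and $I-\bar\Gamma_\theta'$ are Volterra integral operators with bounded kernels, which depend continuously on $(x,y)$ in the uniform norm. The same is therefore true of $A_\theta(x,y)$. In particular $A_\theta(x,y)$ has spectrum $\{0\}$ on $\cW$, and it is continuous in $(x,y)$ for $\|\cdot\|_2$. From $\Gamma_{\theta+s}'=(I+sA_\theta)\Gamma_\theta'$ we get
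\begin{equation}\label{resolv}
A_{\theta+s}=\sum_{k\ge0}(-s)^kA_\theta^{k+1},\qquad A_\theta-A_{\theta+s}=sA_{\theta+s}A_\theta .
\end{equation}

\begin{lemma}\label{lem liou}
Fix a continuous noise path, a $C^1$ drift $b$ and a probability density $\rho$. Let $x$ be the solution started at $x_0$, and let $O$ be the set of $x_0$ for which it exists on $[0,T]$. Then
\[
\int_O\exp\Big(\int_0^T\dv b(x_t)\dif t\Big)\rho(x_T)\,\dif x_0\le1 .
\]
In particular, if $X_0$ has a density, then $\int e^{-\Sigma}\dif P_\theta\le1$ for every $\theta\in\R$, where $\Sigma$ is computed with the same $\theta$.
\end{lemma}

\begin{proof}
The set $O$ is open, and $x_0\mapsto x_T$ is injective and $C^1$ on it. By Liouville's formula the exponential is its Jacobian. For the last assertion, integrate over the noise.
\end{proof}

We close this section with a criterion for the growth condition.

\begin{prop}\label{prop growth}
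Let $G$ satisfy \eqref{holder} and take its values in a subspace $E_0\subset\R^d$. Suppose that there are $k\ge1$ and a $C^1$ function $V\ge1$ with bounded gradient such that $|x|\le CV(x)^k$ and
\begin{equation}\label{lyap}
\langle\nabla V(x),b_\theta(x+z)\rangle\le C\big(1+|z|V(x)\big),\qquad x\in\R^d,\ z\in E_0,\ |z|\le1 .
\end{equation}
Then, almost surely, the solution is global and grows at most polynomially. If $X_0$ has moments of all orders, $\E_\theta|X_T|$ also grows at most polynomially.
\end{prop}

\begin{proof}
Let $H_n$ be the $\frac\alpha2$-H\"older constant of $G$ on $[n,n+1]$. By Gaussianity and Kolmogorov's criterion, each moment of $H_n$ is polynomially bounded in $n$. The same holds for $N_n=1+\lceil(H_n(1+n)^2)^{2/\alpha}\rceil$. Let $g$ be the piecewise linear interpolation of $G$ with $N_n$ equal steps in $[n,n+1]$. On this interval $|G-g|\le(1+n)^{-2}$, and $\int_n^{n+1}|\dot g|\dif t\le N_n$.

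The path $\tilde X=X-(G-g)$ has derivative $b_\theta(\tilde X+G-g)+\dot g$. Hence
\[
\frac{\dif}{\dif t}V(\tilde X_t)\le C\big(1+|\dot g_t|+|G_t-g_t|\,V(\tilde X_t)\big).
\]
Since $\int_0^\infty|G-g|\dif t\le2$, Gronwall's lemma gives $V(\tilde X_T)\le C\big(V(X_0)+\sum_{n\le T}N_n\big)$. Both assertions follow, the first by the Borel-Cantelli lemma.
\end{proof}

In Examples~\ref{ex1} and~\ref{ex2} take $V(x)=(1+|x|^2)^{1/2}$. In the former, $-\langle x,v(x+z)\rangle\le-\langle x,v(z)\rangle\le C|x|$. In the latter, $\langle x,b_\theta(x+z)\rangle\le C(|x|+|z||x|^2)$. In Example~\ref{ex3} take $V=(1+U(q)+|p|^2/2)^{1/(2k)}$ and $E_0=\{0\}\times\R^n$. Then $\nabla V$ is bounded, $\langle\nabla V,b_\theta\rangle\le0$, and $|b_\theta(x+z)-b_\theta(x)|\le C|z|$. So \eqref{lyap} holds in all three cases, locally uniformly in $\theta>0$.

\section{The likelihood: Proof of Theorem~\ref{thm lik}}

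Put $\cC_f=\{Q<\infty\}$. On this set $Y(x)\in\cH\cap\cW\subset\cN$. We will approximate the shift $Y$ by $\Pi_nY$. A projection can destroy the Volterra structure of $A_\theta$. The first lemma shows that the limiting projection $\Pi$ creates no nonzero eigenvalues.

\begin{lemma}\label{lem inv}
The set $\cC_*=\{x\in\cC_f:A_\theta(x)\cN\subset\cN\}$ does not depend on $\theta$, and $P_\theta(\cC_f\setminus\cC_*)=0$. On $\cC_*$ we have, for all $\theta,s\in\R$,
\begin{equation}\label{det1}
{\det}_2(I+s\Pi A_\theta)=1,\qquad\tr(\Pi A_{\theta+s}A_\theta)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from the series in \eqref{resolv}.

Let $k\in\cW$ be orthogonal to $\cN$. The $C^1$ function $\phi=\langle Y\circ\Gamma_\theta^{-1},k\rangle_\cW$ vanishes on $\Gamma_\theta\cC_f$. Its derivative at $\Gamma_\theta(x)$ in the direction $e_i$ is $\langle A_\theta(x)e_i,k\rangle_\cW$. On each line parallel to $e_i$, the zeros of $\phi$ at which this derivative is nonzero are isolated. Since $e_i\in\cH$, the conditional laws of $\fm$ on these lines are nondegenerate Gaussian laws. Therefore $\langle A_\theta(x)e_i,k\rangle_\cW=0$ for $P_\theta$-almost all $x\in\cC_f$. Countably many choices of $i$ and $k$ give $P_\theta(\cC_f\setminus\cC_*)=0$.

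Finally let $x\in\cC_*$, and let $A$ be either $A_\theta$ or the trace class operator $A_{\theta+s}A_\theta$. An eigenvector of $\Pi A$ with nonzero eigenvalue lies in the complexification of $\cN$, where $\Pi A=A$. But $A$ is a Volterra operator and has no such eigenvector. This gives \eqref{det1}.
\end{proof}

Define, $P_\theta$-almost everywhere,
\begin{equation}\label{Mn}
M_{n,\theta}(x)=I_{\Pi_nY(x)}\big(\Gamma_\theta(x)\big)-\tr\big(\Pi_nA_\theta(x)\big).
\end{equation}

\begin{prop}\label{prop half}
On $\cC_f$ the sequence $M_{n,\theta}$ converges in $P_\theta$-measure to a finite limit $M_\theta$. For every $s\in\R$ we have the inequality of measures
\begin{equation}\label{half}
P_{\theta+s}\ge e^{-sM_\theta-s^2Q/2}\,P_\theta\qquad\text{on }\cC_f .
\end{equation}
\end{prop}

\begin{proof}
Call a compact set $S\subset\cC_*$ good if $|\Pi_nY-Y|_\cH\to0$ uniformly on $S$. By Lemmas~\ref{lem basis} and~\ref{lem inv}, Egorov's theorem and inner regularity, every Borel subset of $\cC_f$ is an increasing union of good sets up to a $P_\theta$-null set. So it suffices to work on a good set $S$.

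Put $K=\Gamma_\theta S$ and $u=Y\circ\Gamma_\theta^{-1}$. Then $M_{n,\theta}=\delta(\Pi_nu)\circ\Gamma_\theta$. The family $\mathcal A=\{A_\theta(x,y):x,y\in S\}$ is compact for $\|\cdot\|_2$, and its members have spectrum $\{0\}$. Hence
\[
\varepsilon_n:=\sup_{A\in\mathcal A}\|(\Pi_n-\Pi)A\|_2\to0,\qquad c_s:=\sup_{A\in\mathcal A}\|(I+sA)^{-1}\|<\infty .
\]

\emph{Step 1: injectivity.} Suppose that $\omega,\omega'\in K$ have the same image under $I+s\Pi_nu$. Then $h=\omega-\omega'$ lies in the range of $\Pi_n$, hence in $\cW$. By \eqref{secant} there is $A\in\mathcal A$ with $Ah=u(\omega)-u(\omega')\in\cN$. Thus $h+s\Pi_nAh=0$ and $Ah=\Pi Ah$, which gives
\[
(I+sA)h=s(\Pi-\Pi_n)Ah,\qquad\|h\|\le c_s|s|\varepsilon_n\|h\| .
\]
So $I+s\Pi_nu$ is injective on $K$ for large $n$. Next put $w_{nm}=(\Pi_n-\Pi_m)u$. If $\omega,\omega'\in K$ have the same image under $I\pm w_{nm}$, then $h=\mp(\Pi_n-\Pi_m)Ah$. So both maps are injective on $K$ once $\varepsilon_n+\varepsilon_m<1$.

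\emph{Step 2: convergence.} As $n,m\to\infty$, the quantities $|w_{nm}|_\cH$, $\|w_{nm}\|_\infty$ and $\|w_{nm}'\|_2$ tend to zero uniformly on $K$. The sets $(I\pm w_{nm})K$ lie in shrinking neighborhoods of the compact set $K$, so their measures are at most $\fm(K)+o(1)$. Apply Lemma~\ref{lem cv} with both signs and take the average. We obtain
\[
\int_K\cosh(\delta w_{nm})\,\dif\fm\le\fm(K)+o(1).
\]
Since $\cosh y\ge1+y^2/2$, the sequence $M_{n,\theta}$ is Cauchy in $P_\theta$-measure on $S$.

\emph{Step 3: the inequality.} Apply Lemma~\ref{lem cv} to $w=s\Pi_nu$. By \eqref{det1} the determinant tends to $1$, and $|\Pi_nY|_\cH^2\to Q$ on $S$. Moreover $I+s\Pi_nu\to I+su$ uniformly on $K$, and $(I+su)K=\Gamma_{\theta+s}S$ is compact. Fatou's lemma, along a subsequence on which $M_{n,\theta}$ converges almost everywhere, yields
\[
\int_Se^{-sM_\theta-s^2Q/2}\dif P_\theta\le\limsup_{n\to\infty}\fm\big((I+s\Pi_nu)K\big)\le\fm(\Gamma_{\theta+s}S)=P_{\theta+s}(S).\qedhere
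\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm lik}(i)]
Since \eqref{half} holds for all $\theta$ and $s$, the measures $P_\theta$ are mutually equivalent on $\cC_f$. By \eqref{PG}, \eqref{resolv} and \eqref{det1}, almost everywhere on $\cC_f$,
\[
M_{n,\theta+s}-M_{n,\theta}=s\langle\Pi_nY,Y\rangle_\cH+s\tr(\Pi_nA_{\theta+s}A_\theta)\longrightarrow sQ .
\]
Hence $M_{\theta+s}=M_\theta+sQ$. Now use \eqref{half} at the point $\theta+s$ with increment $-s$:
\[
P_\theta\ge e^{sM_{\theta+s}-s^2Q/2}P_{\theta+s}=e^{sM_\theta+s^2Q/2}P_{\theta+s}.
\]
This is the reverse of \eqref{half}, so \eqref{half} is an equality. In particular
\begin{equation}\label{lik0}
\frac{\dif P_\theta}{\dif P_0}=e^{-\theta M_0-\theta^2Q/2}\qquad\text{on }\cC_f .
\end{equation}
On $\{0<Q<\infty\}$ we put $\hat\theta=-M_0/Q$, and \eqref{lik} follows. On $\{Q=0\}$ we have $Y=0$, so all the $P_\theta$ coincide there by \eqref{PG}. We put $\hat\theta=0$ on this set.
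\end{proof}

Let $q,r>0$. On the event $\{q\le Q<\infty,\ \pm(\hat\theta-\theta)\ge r\}$, formula \eqref{lik} gives $\dif P_{\theta\pm r}/\dif P_\theta\ge e^{qr^2/2}$. Therefore
\begin{equation}\label{tail}
P_\theta\big(q\le Q<\infty,\ \pm(\hat\theta-\theta)\ge r\big)\le e^{-qr^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm lik}(ii)]
Let $B$ be a $d$-dimensional Brownian motion independent of $(X_0,G)$, and let $0<\varepsilon\le1$. We mark with a superscript $\varepsilon$ the objects $P_\theta$, $Q$, $\hat\theta$ attached to the noise $G+\varepsilon B$. Then
\[
Q^\varepsilon(x)=\inf_{h\in\cH\cap\cW}\big(|h|_\cH^2+\varepsilon^{-2}\|Y(x)-h\|^2\big).
\]
This function is finite and continuous on $\cC$, so part (i) defines $\hat\theta^\varepsilon$ everywhere. By the lower semicontinuity of $|\cdot|_\cH$, we have $Q^\varepsilon\uparrow Q$ as $\varepsilon\downarrow0$. We will apply $\hat\theta^\varepsilon$ to $X+\varepsilon B$, where $X$ solves the original equation.

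\emph{Step 1: comparison of the two models.} Fix an integer $k\ge1$ and let $|\theta|\le k$. Let $\Omega_k$ be the event that $X$ exists on $[0,T]$ and $\|X\|_\infty\le k$, and let $\Omega_k'=\Omega_k\cap\{\|B\|_\infty\le k\}$. Put
\[
f_t=\varepsilon^{-1}\big(b_\theta(X_t+\varepsilon B_t)-b_\theta(X_t)\big)\quad\text{on }\Omega_k\cap\{|B_t|\le k\},
\]
and $f_t=0$ elsewhere. Then $|f_t|\le C_k$, where $C_k$ does not depend on $\varepsilon$ or $\theta$. On $\Omega_k'$,
\[
\Gamma_\theta(X+\varepsilon B)=X_0+G+\varepsilon\tilde B,\qquad\tilde B=B-\int_0^\cdot f_t\dif t .
\]
Apply the classical Girsanov theorem conditionally on $(X_0,G)$. Under the probability with density $\mathcal E=\exp(\int_0^Tf\cdot\dif B-\frac12\int_0^T|f|^2\dif t)$, the triple $(X_0,G,\tilde B)$ has the law of $(X_0,G,B)$. Since $\E\,\mathcal E^{-1}\le e^{C_k^2T}$, the Cauchy-Schwarz inequality gives, for Borel $S\subset\cC$,
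\[
\PP(\Omega_k',\ X+\varepsilon B\in S)\le e^{C_k^2T/2}P_\theta^\varepsilon(S)^{1/2}.
\]
On $\Omega_k'$ we also have
\[
\big|Q^\varepsilon(X+\varepsilon B)^{1/2}-Q^\varepsilon(X)^{1/2}\big|\le\varepsilon^{-1}\|Y(X+\varepsilon B)-Y(X)\|\le C_k' .
\]
Combine these two bounds with \eqref{tail} for $P_\theta^\varepsilon$. We find a number $q_k$ such that, for all $\varepsilon\le1$ and $|\theta|\le k$,
\begin{equation}\label{s1}
\PP\big(\Omega_k',\ Q^\varepsilon(X)>q_k,\ |\hat\theta^\varepsilon(X+\varepsilon B)-\theta|\ge1/k\big)\le2^{-k}.
\end{equation}

\emph{Step 2: a choice of $\varepsilon$ that does not depend on $\theta$.} The functions
\[
\psi_\varepsilon(\theta)=P_\theta(\|x\|_\infty\le k,\ Q^\varepsilon\le q_k)-P_\theta(\|x\|_\infty\le k,\ Q\le q_k)
\]
decrease to zero as $\varepsilon\downarrow0$. We claim that they are upper semicontinuous.

The second term is continuous by \eqref{lik0} and dominated convergence. Indeed, \eqref{lik0} shows that $M_0$ has all exponential moments under $P_0$ on $\{Q\le q_k\}$.

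The first term is $\fm(\Gamma_\theta S)$ with $S$ closed and bounded. Let $\theta_n\to\theta$, and suppose that $\omega=\Gamma_{\theta_n}(x_n)$ with $x_n\in S$ for infinitely many $n$. By Gronwall's lemma these $x_n$ form a Cauchy sequence. Its limit $x\in S$ satisfies $\Gamma_\theta(x)=\omega$. Thus $\limsup_n\Gamma_{\theta_n}S\subset\Gamma_\theta S$, which proves the claim.

By Dini's theorem there is $\varepsilon_k\in(0,1]$ such that $\psi_{\varepsilon_k}\le2^{-k}$ on $[-k,k]$. In particular
\begin{equation}\label{s2}
\PP\big(\Omega_k,\ Q^{\varepsilon_k}(X)\le q_k,\ Q(X)=\infty\big)\le2^{-k},\qquad|\theta|\le k .
\end{equation}

\emph{Step 3: conclusion.} Fix any $\theta$. By \eqref{s1}, \eqref{s2} and the Borel-Cantelli lemma, $\hat\theta^{\varepsilon_k}(X+\varepsilon_kB)\to\theta$ almost surely on the event that $X$ exists on $[0,T]$ and $Q(X)=\infty$. For $x$ with $Q(x)=\infty$ define
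\[
\hat\theta(x)=\tan\E\Big[\limsup_{k\to\infty}\,\arctan\hat\theta^{\varepsilon_k}(x+\varepsilon_kB)\Big],
\]
with the convention $\tan(\pm\pi/2)=0$. This is a Borel function. By Fubini's theorem it equals $\theta$ for $P_\theta$-almost every such $x$.
\end{proof}

\section{Strong consistency: Proofs of Theorems~\ref{thm info} and~\ref{thm main}}\label{sec cons}

From now on we write $R_T=Q_T(\theta-\hat\theta_T)$ on $\{Q_T<\infty\}$. On this set \eqref{lik} becomes
\begin{equation}\label{liks}
\frac{\dif P^T_{\theta-s}}{\dif P^T_\theta}=e^{sR_T-s^2Q_T/2},\qquad s\in\R .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm info}]
The right-hand side of \eqref{liks} has expectation at most one. Taking $s=\pm1$ shows that $R_T$ is integrable. Jensen's inequality then gives $s\E_\theta R_T\le s^2\E_\theta Q_T/2$ for all $s$, so $\E_\theta R_T=0$.

When $\theta$ is replaced by $\theta-s$, the functional $\Sigma_T$ becomes $\Sigma_T-sD_T$. Lemma~\ref{lem liou} at $\theta-s$ and \eqref{liks} therefore give
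\[
\E_\theta\exp\big(sR_T-\tfrac12s^2Q_T-\Sigma_T+sD_T\big)\le1 .
\]
By Jensen's inequality, $\frac12s^2\E_\theta Q_T-s\E_\theta D_T+\E_\theta\Sigma_T\ge0$ for all real $s$. This implies \eqref{tur}.
\end{proof}

In the rest of this section $\dv a=0$, and $\rho$ is the probability density proportional to $(1+|x|)^{-d-1}$. We write $P^T_{\theta,x_0}$ when $X_0=x_0$, and we put $S_\tau=\{x:\sup_{t\le\tau}|x_t-x_0|\le1\}$. The next proposition concerns the equation with negative damping.

\begin{prop}\label{prop rev}
There is a Lebesgue null set $\cZ$, which is empty under \eqref{nd}, with the following property. For every $x_0\notin\cZ$, every rational $\mu>0$ and every sufficiently small $\tau>0$, there is a constant $C$ such that
\begin{equation}\label{rev}
\int_{S_\tau}e^{\mu D_n}\rho(x_n)\,\dif P^n_{-\mu,x_0}\le Cn^2,\qquad n=1,2,\dots
\end{equation}
\end{prop}

\begin{proof}
Since $\dv b_{-\mu}=\mu\dv v$, Lemma~\ref{lem liou} gives
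\[
\int_{\R^d}\sum_{n\ge1}n^{-2}\Big(\int e^{\mu D_n}\rho(x_n)\,\dif P^n_{-\mu,x_0}\Big)\dif x_0<\infty .
\]
So the series converges for all rational $\mu>0$ when $x_0$ lies outside a null set. This gives \eqref{rev} for such $x_0$.

Now assume \eqref{nd} and let $x_0$ be arbitrary. Let $L$ be the Lipschitz constant of $b_{-\mu}$ on the closed unit ball around $x_0$, and let $\tau<1$ satisfy $L\tau\le\frac13$. Choose a smooth $\phi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\tau,\infty)$. By \eqref{nd}, the product of $\phi$ with any vector belongs to the Cameron-Martin space of $G$ on $[0,\infty)$. Hence $G=G^\perp+\phi\,\xi$, where $\xi$ is a nondegenerate Gaussian vector in $\R^d$ independent of $G^\perp$.

Fix $G^\perp$. Let $x,x'\in S_\tau$ be the solutions with drift $b_{-\mu}$ for two values $\xi,\xi'$, and let $\Delta=\sup_{t\le\tau}|x_t-x_t'|$. The equation gives $\Delta\le|\xi-\xi'|+\Delta/3$, and then
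\[
|x_\tau-x_\tau'|\ge|\xi-\xi'|-\Delta/3\ge\tfrac12|\xi-\xi'| .
\]
So the conditional law of $x_\tau$, restricted to $S_\tau$, has a density bounded by $2^d$ times the maximum of the density of $\xi$. After time $\tau$ the increments of the noise do not depend on $\xi$, and $D_\tau$ is bounded on $S_\tau$. Lemma~\ref{lem liou} on $[\tau,n]$ now bounds the left-hand side of \eqref{rev} by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
We begin with \eqref{Qlow}. By conditioning, we may assume that $X_0=x_0\notin\cZ$. Since $Q_T$ is nondecreasing, it suffices to consider integer times, on the event that all $Q_n$ are finite.

Fix a rational $\mu>0$, a small $\tau$ and $\varepsilon>0$, and put $s=\theta+\mu$. By \eqref{liks} and \eqref{rev}, the random variables
\[
\one_{S_\tau\cap\{Q_n<\infty\}}\,e^{sR_n-s^2Q_n/2+\mu D_n}\rho(X_n)\qquad\text{and}\qquad\one_{\{Q_n<\infty\}}\,e^{-\varepsilon R_n-\varepsilon^2Q_n/2}
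\]
have expectations at most $Cn^2$ and $1$ under the true law. By Markov's inequality and the Borel-Cantelli lemma, both are at most $n^4$ for large $n$, almost surely. Hypothesis~\ref{hyp} gives $\log\rho(X_n)=o(n)$. So, on $S_\tau$,
\[
\mu D_n\le\tfrac12s^2Q_n-sR_n+o(n),\qquad -R_n\le\tfrac12\varepsilon Q_n+o(n).
\]
It follows that
\[
\liminf_{n\to\infty}\frac{Q_n}n\ge\frac{2\mu\kappa}{(\theta+\mu)(\theta+\mu+\varepsilon)}
\]
almost surely on $S_\tau$. Every continuous path belongs to $S_\tau$ for small $\tau$. Let $\tau\to0$, then $\varepsilon\to0$ and $\mu\to\theta$, along sequences. This proves \eqref{Qlow}.

Next, \eqref{tail} and Theorem~\ref{thm lik}(ii) give
\begin{equation}\label{tail2}
P_\theta\big(\pm(\hat\theta_T-\theta)\ge r\big)\le P_\theta(Q_T<q)+e^{-qr^2/2}.
\end{equation}
Take $r=z\sqrt{2\theta/(\kappa T)}$ and $q=\kappa T/(2\theta\lambda)$ with $\lambda>1$. The first term tends to zero by \eqref{Qlow}. Letting $\lambda\downarrow1$ proves \eqref{subg}.

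For \eqref{lil}, fix $\vartheta$ and let $L_T=\one_{\{Q_T<\infty\}}\dif P^T_\vartheta/\dif P^T_\theta$. If $t<T$ and the event $S$ depends only on the path up to time $t$, then
\[
\E_\theta[L_T\one_S]=P^T_\vartheta(S,\,Q_T<\infty)\le P^t_\vartheta(S,\,Q_t<\infty)=\E_\theta[L_t\one_S].
\]
So $L$ is a nonnegative supermartingale with mean at most one. Apply the maximal inequality with $\vartheta=\theta\pm r$, and argue as for \eqref{tail}. Together with Theorem~\ref{thm lik}(ii), this gives
\[
\PP\big(Q_T\ge q\text{ and }|\hat\theta_T-\theta|\ge r\text{ for some rational }T\big)\le2e^{-qr^2/2}.
\]
Fix $\lambda>1$, and take $q_k=\lambda^k$ and $r_k^2=2\lambda\log k/q_k$ for $k\ge2$. The bounds $2k^{-\lambda}$ are summable. Given $T$, let $k$ be the largest integer with $q_k\le\kappa T/(2\theta\lambda)$. By \eqref{Qlow} and the Borel-Cantelli lemma, almost surely, for all large rational $T$,
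\[
|\hat\theta_T-\theta|^2<r_k^2\le\frac{4\theta\lambda^3\log k}{\kappa T}.
\]
Since $\log k\sim\log\log T$, letting $\lambda\downarrow1$ proves \eqref{lil}.
\end{proof}

\section{The deviation and Berry-Ess\'een bounds: Proof of Theorem~\ref{thm be}}

Let $L_c$ denote $\dif P_c/\dif P_\theta$ on $\{Q_T<\infty\}$. For $c>0$, Lemma~\ref{lem liou} with the uniform density on the ball of radius $r$ gives $P_{-c}(|x_T|\le r)\le V_re^{-c\kappa T}$. By H\"older's inequality, for $0<\alpha\le1$,
\begin{equation}\label{hold}
\int_{\{Q_T<\infty,\ |x_T|\le r\}}L_c^{1-\alpha}L_{-c}^\alpha\,\dif P_\theta\le\big(V_re^{-c\kappa T}\big)^\alpha .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm be}(i)]
Take $\alpha=(c-\theta)^2/(4c^2)$, which is at most $1$ because $c\ge\theta/3$. For all real $y$,
\[
(\theta-y)^2-(1-\alpha)(c-y)^2-\alpha(c+y)^2=(c^2-\theta^2)(y-c)/c .
\]
By \eqref{lik}, we therefore have $L_c^{1-\alpha}L_{-c}^\alpha\ge1$ wherever $(c-\theta)(\hat\theta_T-c)\ge0$. By Theorem~\ref{thm lik}(ii), this event is contained in $\{Q_T<\infty\}$ up to a $P_\theta$-null set. Now apply \eqref{hold}.
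\end{proof}

\begin{lemma}\label{lem small}
Under the assumptions of Theorem~\ref{thm be}(ii), there is $c_0>0$ such that, for large $T$,
\[
\sup_{\theta\in J}P_\theta\big(Q_T<\kappa T/(6\theta)\big)\le e^{-c_0T}.
\]
\end{lemma}

\begin{proof}
By \eqref{lik}, $L_{2\theta}^{3/4}L_{-2\theta}^{1/4}=e^{-3\theta^2Q_T/2}$. So \eqref{hold} and Markov's inequality give
\[
P_\theta\big(Q_T<\kappa T/(6\theta)\big)\le V_r^{1/4}e^{-\theta\kappa T/4}+r^{-1}\E_\theta|X_T| .
\]
Take $r=e^{\varepsilon T}$ with $0<\varepsilon<\kappa\min J/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm be}(ii)]
Let $S=\{0<Q_T<\infty\}$, and let $\varphi$ be the standard normal density. By \eqref{lik} there is a $\sigma$-finite measure $\nu$ on $S$ such that, for all $\theta\in\R$,
\[
P_\theta(\dif x)=\sqrt{Q_T}\,\varphi\big(\sqrt{Q_T}(\hat\theta_T-\theta)\big)\,\nu(\dif x)\qquad\text{on }S .
\]
Consider the measure $\lambda=\dif\theta\,P_\theta(\dif x)\,\varphi(z')\dif z'$ on $\R\times S\times\R$, and put $\theta'=\hat\theta_T-z'/\sqrt{Q_T}$. In the coordinates $(x,Z_T,z')$, the measure $\lambda$ is the product of $\nu$ and two standard normal laws. It is therefore invariant under the exchange of $(\theta,Z_T)$ with $(\theta',z')$.

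Let $f=\one_{(-\infty,z]}$. The complement of $S$ does not contribute to the difference in \eqref{be}, so this difference equals
\[
\int\pi(\theta)\big(f(Z_T)-f(z')\big)\dif\lambda=\int\big(\pi(\theta)-\pi(\theta')\big)f(Z_T)\,\dif\lambda .
\]
The last integrand vanishes unless $\theta\in J$ or $\theta'\in J$. Using the symmetry again, we bound the absolute value by
\[
2\int\one_J(\theta)\,|\pi(\theta)-\pi(\theta')|\,\dif\lambda\le C\sup_{\theta\in J}\E_\theta\big[1\wedge|\hat\theta_T-\theta|+1\wedge Q_T^{-1/2}\big].
\]
Put $q=\kappa T/(6\theta)$. Integrating \eqref{tail2} over $r\in(0,1)$, we see that the expectation is at most $C(q^{-1/2}+P_\theta(Q_T<q))$. Lemma~\ref{lem small} completes the proof.
\end{proof}

\section{The unknown drift: Proof of Theorem~\ref{thm nuis}}

We work on the set of paths for which all $\int_0^\cdot v_j(x_t)\dif t$ belong to $\cH_T$. For $\zeta\in\R^p$, apply \eqref{lik0} with $v=\sum_j\zeta_jv_j$ and $\theta=1$. Neither $\Gamma_0$ nor $\Pi_n$ depends on $v$. So $M_{n,0}$ in \eqref{Mn} is linear in $v$, and so is its limit $M_0$. Hence there is a statistic $\mathbf M$ with values in $\R^p$ such that, on this set,
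\[
L_\zeta:=\frac{\dif P_\zeta}{\dif P_0}=\exp\big(-\zeta\cdot\mathbf M-\tfrac12\zeta\cdot\mathbf Q\zeta\big),\qquad\zeta\in\R^p .
\]
We define the estimators
\[
\hat\eta=-(I+\mathbf Q)^{-1}\mathbf M,\qquad\hat\Lambda_T=-\int_0^T\dv b_{\hat\eta}(X_t)\dif t .
\]
Let $\mathbf D$ be the vector with coordinates $\int_0^T\dv v_j(X_t)\dif t$, and define $\chi,\sigma\ge0$ by
\[
\chi^2=(\hat\eta-\eta)\cdot(I+\mathbf Q)(\hat\eta-\eta),\qquad\sigma^2=\mathbf D\cdot(I+\mathbf Q)^{-1}\mathbf D .
\]
The error $\Delta=\hat\Lambda_T-\Lambda_T=(\hat\eta-\eta)\cdot\mathbf D$ satisfies $|\Delta|\le\sigma\chi$.

For every $\zeta$ we have $\E_\eta[L_\zeta/L_\eta]\le1$. Lemma~\ref{lem liou} for the drift $b_\zeta$ gives in addition
\[
\E_\eta\Big[\frac{L_\zeta}{L_\eta}\,e^{-\Sigma_T-(\zeta-\eta)\cdot\mathbf D}\Big]\le1 .
\]
Integrate both inequalities against the standard Gaussian density $\varphi_p(\zeta)$. As a function of $\zeta$, the product $\varphi_p(\zeta)L_\zeta/L_\eta$ equals $e^{\chi^2/2-\gamma+u}$ times the normal density with mean $\hat\eta$ and covariance $(I+\mathbf Q)^{-1}$. Therefore
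\[
\E_\eta\,e^{\chi^2/2-\gamma}\le e^{-u},\qquad\E_\eta\,e^{\chi^2/2+\sigma^2/2-\Delta-\Sigma_T-\gamma}\le e^{-u}.
\]
By Markov's inequality, both exponents are nonpositive with probability at least $1-2e^{-u}$. On this event $\chi^2\le2\gamma$. Since $\Delta\le\sigma\chi$, we also have $(\sigma-\chi)^2\le2(\Sigma_T^++\gamma)$. Consequently
\[
|\Delta|\le\chi^2+\chi|\sigma-\chi|\le2\gamma+2\sqrt{\gamma(\Sigma_T^++\gamma)}\le4\gamma+2\sqrt{\gamma\,\Sigma_T^+},
\]
which is the assertion. \hfill$\Box$

\end{document}
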